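\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\AFML}{\mathrm{AFML}}
\newcommand{\MSO}{\mathrm{MSO}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Mean}{\mathrm{Mean}}
\newcommand{\COM}{\mathsf{COM}}
\newcommand{\CLS}{\mathsf{CLS}}
\newcommand{\Mix}{\operatorname{Mix}}

\title{An Alternation Gap for GNNs with Mean Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the characterizations of mean-aggregation graph neural networks (GNNs) by Sch\"onherr and Lutz can be improved by changing the activation and classification functions. We consider simple GNNs with a continuous non-affine activation function $f$, on finite directed graphs, in the uniform setting and relative to MSO. With threshold classification, every such $f$ yields exactly alternation-free modal logic (AFML). With unrestricted classification, there is a gap. If $f$ is piecewise polynomial, as ReLU is, we obtain exactly the Boolean closure of AFML. In particular, no function of the final feature vector decides $\Diamond\Box P$. If every interval has a subinterval on which $f$ is polynomial, we obtain at most the Boolean closure of the second level of the modal alternation hierarchy, and we construct an $f$ that attains this bound. Every other $f$ yields all of modal logic.
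\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) compute a feature vector for each vertex of a graph by repeatedly aggregating the vectors of its successors. A classification function then turns the final vector into a decision. Since the work of Barcel\'o et al.~\cite{BKM}, the vertex properties that can be decided in this way have been compared with those definable in modal logics. The comparison is often made in the \emph{uniform setting}, where one GNN has to work for graphs of all sizes, and \emph{relative to MSO}, that is, only for properties definable in monadic second-order logic. We adopt both conventions.

For mean aggregation, which is used for example in GraphSAGE~\cite{HYL}, Sch\"onherr and Lutz~\cite{SL} obtained two contrasting results. With continuous combination functions and threshold classification, GNNs express exactly alternation-free modal logic (AFML). Here \emph{simple} GNNs, whose layers are affine maps followed by an activation function, suffice if the activation is ReLU, truncated ReLU, or sigmoid. With continuous combination functions and unrestricted classification, GNNs express all of modal logic (ML). The proof of the second result uses a specially designed continuous function that exchanges a set of rational numbers with a set of irrational ones. Sch\"onherr and Lutz ask about further activation functions, and they conjecture that the second result also holds for simple GNNs.

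Unrestricted classification is the natural setting for lower bounds. If a property is inexpressible there, then every GNN assigns the same feature vector to some positive and some negative instance, and no subsequent processing can tell the two apart. Our main result is a pair of such lower bounds, both tight.

Let $\B_1$ consist of the Boolean combinations of AFML formulas, and let $\B_2$ consist of the Boolean combinations of formulas with at most one alternation between diamonds and boxes. We prove that simple GNNs with a continuous piecewise polynomial activation function express only properties in $\B_1$, whatever their size, real weights, and classification function. For instance, ReLU networks cannot express $\Diamond\Box P$. We then consider continuous activation functions that are only \emph{densely polynomial}, meaning that every interval has a subinterval on which they are polynomial. These express only properties in $\B_2$, and thus never $\Diamond\Box\Diamond P$. We construct one that expresses all of $\B_2$ and whose breakpoints accumulate at a single point.

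All remaining continuous activation functions yield ML. This identifies exactly the activation functions for which the conjectured inclusion holds. It also exhibits a gap: a continuous activation function that can express $\Diamond\Box\Diamond P$ can express every modal formula.

For threshold classification, we show that every continuous non-affine activation function yields AFML, including $x^2$, the Cantor function, and nowhere differentiable functions. Table~\ref{tab} collects the results. All of them assume exact real arithmetic.

\begin{table}[t]
\centering
\begin{tabular}{|l||c|c|}
\hline
Activation function & Threshold (Th.~\ref{thm:threshold}) & Unrestricted (Th.~\ref{thm:main})\\
\hline\hline
piecewise polynomial (ReLU, $x^2$) & AFML & $\B_1$\\
\hline
densely polynomial & AFML & between $\B_1$ and $\B_2$\\
\hline
\quad the example $f_*$ of Section~\ref{sec:unres} & AFML & $\B_2$\\
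\hline
all others (sigmoid, GELU, ELU) & AFML & ML\\
\hline
\end{tabular}
\caption{Uniform expressive power, relative to MSO, of simple Mean-GNNs with a continuous non-affine activation function. Containment in AFML and in ML is from~\cite{SL}.}
\label{tab}
\end{table}

\paragraph{Related Work.}
The closest work is~\cite{SL}. We use two of its theorems, as well as its idea of adding successors with a small relative frequency. The recent survey~\cite{KL} states the AFML characterization for ReLU, truncated ReLU, and sigmoid. For max aggregation, it treats all continuous non-polynomial activation functions. That proof works by approximation, whereas mean aggregation requires exact identities.

The dependence of \emph{distinguishing} power on the activation function has been studied for sum aggregation. Non-polynomial analytic activation functions give injective aggregation~\cite{AGA,BKR}; see~\cite{KoL} for rational weights. Our translation of ML adapts the argument by linear independence over $\Q$ of Bravo, Kozachinskiy, and Rojas~\cite{BKR}, and for analytic functions it contains no new idea. On the negative side, piecewise linear~\cite{AGA} and piecewise polynomial~\cite{KB} networks always confuse some pair of inputs. From Khalife and Basu~\cite{KB} we take the idea of writing the values of such a network in terms of finitely many real generators. These negative results do not determine which logical properties are lost. For example, the unlabeled undirected trees used in~\cite{KB} all satisfy the same ML formulas. We need collisions between prescribed modal types, and we need them also when there are infinitely many polynomial pieces. The preorders that we use for this are variants of the nested simulations of Groote and Vaandrager~\cite{GV}.

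\section{Preliminaries}\label{sec:prelim}

\paragraph{Graph Neural Networks.}
Graphs are finite and directed. Every vertex has a \emph{label}, which is a subset of a finite non-empty set $\Pi$. A \emph{pointed graph} is a pair $g=(G,v)$ with $v$ a vertex of $G$. Its label is that of $v$, and its \emph{successors} are the pointed graphs $(G,u)$ such that $(v,u)$ is an edge. A \emph{property} is an isomorphism-closed class of pointed graphs over some $\Pi$.

A \emph{Mean-GNN} with $L\ge1$ layers assigns feature vectors $x^0(g),\dots,x^L(g)$ to $g$. Here $x^0(g)\in\{0,1\}^\Pi$ encodes the label and
\[
x^\ell(g)=\COM^\ell\bigl(x^{\ell-1}(g),\ \mathrm{mean}\{\!\{x^{\ell-1}(g')\mid g'\text{ a successor of }g\}\!\}\bigr),
\]
where the empty mean is $0$. The GNN defines the property $\{g\mid \CLS(x^L(g))=1\}$, where the \emph{classification function} $\CLS$ is any function into $\{0,1\}$. It is a \emph{threshold} if it tests $x_i>c$ or $x_i\geq c$ for a fixed component $i$ and constant $c$.

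The GNN is \emph{continuous} if all $\COM^\ell$ are. It is \emph{simple with activation $f$} if each $\COM^\ell$ is a real affine map followed by component-wise application of $f$. We write $\Mean[f]$ for the class of properties defined by such GNNs, and $\Mean^t[f]$ if the classification function must be a threshold.

The feature vectors that a continuous Mean-GNN produces over all inputs form a countable and bounded set. Indeed, there are countably many pointed graphs up to isomorphism, and means and continuous functions on $\R^d$ preserve boundedness.

\paragraph{Activation Functions.}
All activation functions $f\colon\R\to\R$ are continuous, and intervals have positive length. Let $K(f)$ be the closed set of points that have no neighborhood on which $f$ is a polynomial. On each component of $\R\setminus K(f)$, the function $f$ is a single polynomial, called a \emph{piece} of $f$. We call $f$ \emph{piecewise polynomial} if $K(f)$ has no accumulation point, and \emph{densely polynomial} if $K(f)$ contains no interval.

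An \emph{$f$-network} is a finite sequence of neurons, each of which applies $f$ to an affine function of the inputs and the earlier neurons. Its output is an affine function of the inputs and the neurons. A \emph{shallow} function is one of the form $c_0+\sum_{i=1}^n c_if(A_i(x))$ with all $A_i$ affine.

\paragraph{Modal Logic.}
ML has atoms $P\in\Pi$, the Boolean connectives, and the operators $\Diamond$ (some successor) and $\Box$ (all successors). We identify a logic with the class of properties that it defines, and we use the following fragments.
\begin{itemize}
\item $\Sigma_1$ is the closure of the formulas $P$, $\neg P$, and $\Box\bot$ under $\wedge$, $\vee$, and $\Diamond$.
\item $\B_1$ is the Boolean closure of $\Sigma_1$.
\item $\Sigma_2$ is the closure of $\B_1$ under $\wedge$, $\vee$, and $\Diamond$.
\item $\B_2$ is the Boolean closure of $\Sigma_2$.
\end{itemize}
Up to equivalence, AFML consists of the $\Sigma_1$ formulas and their negations. The following are Corollary~3 and Theorem~13 in the extended version of~\cite{SL}.

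\begin{theorem}[Sch\"onherr and Lutz]\label{thm:SL}
Every MSO-definable property that is defined by a Mean-GNN is in $\ML$. If the GNN is continuous and uses threshold classification, then the property is in $\AFML$.
\end{theorem}

\paragraph{Types.}
Let $\T_0=2^\Pi$ and $\T_{h+1}=2^\Pi\times2^{\T_h}$. The \emph{$0$-type} of $g$ is its label $a$. Its \emph{$(h+1)$-type} is $(a,S)$, where $S$ is the set of $h$-types of its successors. Every type is realized by a finite tree, and the $h$-type determines the truth of all formulas of modal depth at most $h$.

We define preorders $\preceq_1$ and $\preceq_2$ on each $\T_h$, and write $s\approx_kt$ for $s\preceq_kt\preceq_ks$. On $\T_0$, both are equality. For $s=(a,S)$ and $t=(b,T)$ in $\T_{h+1}$:
\begin{itemize}
\item $s\preceq_1t$ if $a=b$, the sets $S$ and $T$ are both empty or both non-empty, and for every $s'\in S$ there is a $t'\in T$ with $s'\preceq_1t'$;
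\item $s\preceq_2t$ if $s\approx_1t$ and for every $s'\in S$ there is a $t'\in T$ with $s'\preceq_2t'$.
\end{itemize}
The next two lemmas are routine. All proofs not given in the main text are in the appendix.

\begin{lemma}\label{lem:types}
Let $k\in\{1,2\}$. A property is in $\B_k$ if and only if, for some $h$, membership in it depends only on the $\approx_k$-class of the $h$-type.
\end{lemma}

\begin{lemma}\label{lem:strict}
$\Diamond\Box P\in\B_2\setminus\B_1$ and $\Diamond\Box\Diamond P\in\ML\setminus\B_2$.
\end{lemma}

\section{Threshold Classification}\label{sec:threshold}

This section establishes the following result.

\begin{theorem}\label{thm:threshold}
Let $f$ be continuous. Then $\Mean^t[f]\cap\MSO=\AFML$ if and only if $f$ is not affine.
\end{theorem}

As in~\cite{SL}, we encode falsity by $0$ and truth by positive numbers, which may be arbitrarily small. The translations in~\cite{SL} implement conjunction by identities specific to ReLU and sigmoid. We instead exploit that only countably many values have to be handled, so that weights can be found by Baire's theorem.

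\begin{lemma}\label{lem:gadgets}
Let $f$ be continuous and not affine, and let $D\subseteq\R$ be countable and bounded. There are shallow functions $\rho$ and $\kappa$ such that
\begin{enumerate}
\item $\rho(0)=0$ and $\rho(u)>0$ for all $u\in D\setminus\{0\}$;
\item for all non-negative $x,y\in D$, we have $\kappa(x,y)\neq0$ if and only if $x>0$ and $y>0$.
\end{enumerate}
\end{lemma}

We build simple GNNs layer by layer. A \emph{signal} of layer $\ell$ is a real-valued affine function of $x^\ell(g)$. In every layer $\ell\geq1$, we reserve one component for a non-zero constant value of $f$, so that each signal is in fact a linear function of $x^\ell(g)$. The mean of a signal over the successors is then a linear function of the aggregated vector, also if there are no successors. This gives the following rule.
\begin{quote}
$(*)$ Any finitely many shallow functions of signals of layer $\ell$ and, if $\ell\ge1$, of their means can be made signals of layer $\ell+1$.
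\end{quote}
A function on pointed graphs \emph{represents} a formula if it is positive where the formula is true and $0$ elsewhere.

\begin{lemma}\label{lem:represent}
Let $f$ be continuous and not affine. For any finitely many $\Sigma_1$ formulas, there is a simple Mean-GNN with activation $f$ in whose last layer each of them is represented by a signal.
\end{lemma}

\begin{proof}
We treat the subformulas in order of size, using $(*)$. Each time we apply Lemma~\ref{lem:gadgets}, we let $D$ be the set of all values that the arguments take. A representing signal $u$ is carried to the next layer as $\rho(u)$.

The literals are represented in layer $0$ by $x^0_P$ and $1-x^0_P$, and we carry them to layer $1$. If $e$ is the mean of the constant signal $1$, then $\rho(1-e)$ represents $\Box\bot$. Now let $u$ and $u'$ represent $\psi$ and $\psi'$. Then $\rho(u+u')$ represents $\psi\vee\psi'$, and $\rho$ applied to the mean of $u$ represents $\Diamond\psi$. Finally, $\rho(\kappa(u,u'))$ represents $\psi\wedge\psi'$ and is obtained in two layers.
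\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let $f$ be non-affine. By Theorem~\ref{thm:SL}, it suffices to express $\psi$ and $\neg\psi$ for $\psi\in\Sigma_1$. Let the signal $u$ represent $\psi$. Choose $p,q$ with $f(p)<f(q)$. Among the points between $p$ and $q$ at which $f$ has value $f(p)$, let $a$ be the one closest to $q$. Then $f>f(a)$ strictly between $a$ and $q$. Add a layer with the component $f(a+\varepsilon u)$, where $\varepsilon$ is small and has the sign of $q-a$. It exceeds $f(a)$ exactly if $\psi$ holds. If we start from $f(p)>f(q)$ instead, then the component is at least $f(a)$ exactly if $\psi$ fails.

If $f$ is affine, then the feature vectors of a leaf are affine functions of its initial vector. An unlabeled root with two leaves labeled $\{P,Q\}$ and $\emptyset$ thus receives the same vectors as one with two leaves labeled $\{P\}$ and $\{Q\}$. Hence $\Diamond(P\wedge Q)$ is not even in $\Mean[f]$.
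\end{proof}

\section{Unrestricted Classification}\label{sec:unres}

We now state the main result.

\begin{theorem}\label{thm:main}
Let $f$ be continuous and not affine.
\begin{enumerate}
\item If $f$ is piecewise polynomial, then $\Mean[f]\cap\MSO=\B_1$.
\item If $f$ is densely polynomial, then $\B_1\subseteq\Mean[f]\cap\MSO\subseteq\B_2$.
\item If $f$ is not densely polynomial, then $\Mean[f]\cap\MSO=\ML$.
\end{enumerate}
Moreover, there is a continuous, strictly increasing $f_*$ such that $K(f_*)$ has exactly one accumulation point and $\Mean[f_*]\cap\MSO=\B_2$.
\end{theorem}

With Lemma~\ref{lem:strict}, this yields the announced gap.

\begin{corollary}\label{cor:gap}
For continuous non-affine $f$, the following are equivalent: (i)~$\ML\subseteq\Mean[f]$; (ii)~$\Diamond\Box\Diamond P\in\Mean[f]$; (iii)~$f$ is not densely polynomial.
\end{corollary}

In particular, the step function used in~\cite{SL} to translate ML into simple Mean-GNNs cannot be replaced by ReLU or truncated ReLU. The reference to these two functions in the summarizing Theorem~7 of~\cite{SL} therefore does not extend to that inclusion.

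We first give the translations from logic to GNNs. The opposite direction is the subject of Section~\ref{sec:lower}, except in Point~3, where it is Theorem~\ref{thm:SL}.

The inclusion $\B_1\subseteq\Mean[f]$ follows from Section~\ref{sec:threshold}. Given a Boolean combination of $\Sigma_1$ formulas, apply Lemma~\ref{lem:represent} to them and add one final component for each, as in the proof of Theorem~\ref{thm:threshold}. A Boolean combination of thresholds then serves as the classification function.

To define $f_*$, fix a transcendental number $\tau$ and rationals $q_1>q_2>\cdots$ that converge to $\tau$. Put
\[
f_*(x)=\begin{cases}
\tau-x^2&\text{if }x\leq0,\\
q_n&\text{if }x=1/n,\\
q_1+x-1&\text{if }x\geq1,
\end{cases}
\]
and interpolate linearly on each interval $[\frac1{n+1},\frac1n]$. This function is continuous and strictly increasing, and $K(f_*)\subseteq\{0,1,\frac12,\frac13,\dots\}$. It maps $0$ to $\tau$ and every positive rational to a rational. Its value thus contains the outcome of a test for zero, as the coefficient of $\tau$.

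\begin{theorem}\label{thm:example}
$\B_2\subseteq\Mean[f_*]$.
\end{theorem}

\begin{proof}
For $u$ in a bounded set and $M$ large,
\[
u=f_*(u+M)-(q_1+M-1)\qquad\text{and}\qquad(u-M)^2=\tau-f_*(u-M).
\]
On bounded sets, the identity, the square, and hence the product therefore agree with shallow functions. By $(*)$, we can form linear combinations, products, means, and $f_*$-images of signals while retaining all earlier signals exactly.

For $\psi\in\Sigma_1$, define a signal $u_\psi$ by using the values $0$ and $1$ for literals and $\Box\bot$, sum for $\vee$, product for $\wedge$, and mean for $\Diamond$. It represents $\psi$ and takes rational values.

Every $\Sigma_2$ formula $\varphi$ can be built by $\wedge$, $\vee$, and $\Diamond$ from formulas $\psi$ and $\neg\psi$ with $\psi\in\Sigma_1$. We assign to it a signal $w$ and a degree $d$, where $w_i$ and $d_i$ belong to $\varphi_i$:
\[
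\begin{array}{c|ccccc}
\varphi&\psi&\neg\psi&\varphi_1\wedge\varphi_2&\varphi_1\vee\varphi_2&\Diamond\varphi_1\\\hline
w&u_\psi&f_*(u_\psi)&w_1w_2&\tau^{d_2}w_1+\tau^{d_1}w_2&\text{mean of }w_1\\
d&0&1&d_1+d_2&d_1+d_2&d_1
\end{array}
\]
By induction, $w(g)$ is a rational polynomial in $\tau$ of degree at most $d$, and its coefficient of $\tau^d$ represents $\varphi$. Indeed, in the last three cases this coefficient is the product, the sum, and the mean of the corresponding earlier ones. Since $\tau$ is transcendental, the real number $w(g)$ determines the coefficient, and thus the truth value of $\varphi$.

For a Boolean combination of $\Sigma_2$ formulas, let the last layer contain $f_*(w)$ for each of their signals $w$. As $f_*$ is injective, the truth value of the combination is a function of the final feature vector.
\end{proof}

For Point~3, we use a version of a lemma from~\cite{BKR} that does not assume analyticity.

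\begin{lemma}\label{lem:indep}
Let $f$ be continuous and not densely polynomial, and let $D\subseteq\R$ be countable and bounded. There are $a,\lambda\in\R$ such that the family $(f(a+\lambda u))_{u\in D}$ is linearly independent over $\Q$.
\end{lemma}

\begin{theorem}\label{thm:ML}
If $f$ is continuous and not densely polynomial, then $\ML\subseteq\Mean[f]$.
\end{theorem}

\begin{proof}
Every countable bounded set $X\subseteq\R^d$ admits a linear functional that is injective on $X$, since only countably many hyperplanes of functionals must be avoided. By Lemma~\ref{lem:indep}, a single neuron can therefore map $X$ injectively onto a set that is linearly independent over $\Q$.

We construct one-dimensional layers such that the set of values of $x^{h+1}$ is linearly independent over $\Q$ and $x^{h+1}(g)$ determines the $h$-type of $g$. For $h=0$, apply the above to the set of initial vectors. For the induction step, linear independence implies that the mean of $x^{h+1}$ over the successors of $g$ determines the set of values that occur at them. The pair consisting of $x^{h+1}(g)$ and this mean thus determines the $(h+1)$-type of $g$, and we apply the above to the set of all such pairs. The truth value of any formula of depth $h$ is now a function of $x^{h+1}$.
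\end{proof}

\section{Unrestricted Classification, Lower Bounds}\label{sec:lower}

Fix a continuous Mean-GNN $\mathcal G$ with $L$ layers. Two types $s,t\in\T_L$ \emph{collide} if there are pointed graphs $g$ and $g'$ of these types with $x^\ell(g)=x^\ell(g')$ for all $\ell\leq L$. The following theorem does not depend on any background logic.

\begin{theorem}\label{thm:collision}
Let $s,t\in\T_L$. Then $s$ and $t$ collide in each of the following cases:
\begin{enumerate}
\item $s\approx_1t$ and all feature vectors that $\mathcal G$ produces are rational;
\item $s\approx_1t$ and $\mathcal G$ is simple with a piecewise polynomial activation function;
\item $s\approx_2t$ and $\mathcal G$ is simple with a densely polynomial activation function.
\end{enumerate}
\end{theorem}

Continuity alone only brings feature vectors close together, and this is of no use against an unrestricted classification function. Our plan is to confine the vectors to a finite-dimensional space over $\Q$ and to bring their \emph{rational coordinates} close together. Convexity then turns closeness into equality.

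\paragraph{Histories and Mixtures.}
Let $z^h(g)=(x^0(g),\dots,x^h(g))$. For $h\geq1$, let $m^h(g)$ be the mean of $z^{h-1}$ over the successors of $g$. Unfolding the layers gives, for each label $a$, a continuous map $\Phi^h_a$ such that
\[
z^h(g)=\Phi^h_a(m^h(g))\qquad\text{for all $g$ with label $a$.}
\]
If $\mathcal G$ is simple with activation $f$, then $\Phi^h_a$ is an $f$-network. We use simplicity only in this form, so Points~2 and~3 also hold when the combination functions are arbitrary $f$-networks. For $s\in\T_h$, put $Z_s=\{z^h(g)\mid g\text{ has $h$-type }s\}$.

Let $S$ be a finite non-empty set, and let $X_s\subseteq\R^d$ be non-empty for all $s\in S$. We write $\Mix_SX$ for the set of sums $\sum_{i=1}^np_ix_i$ in which the $p_i$ are positive rationals with sum $1$, $x_i\in X_{s_i}$, and $\{s_1,\dots,s_n\}=S$.

Such sums are realized by graphs. Given pointed graphs $g_i$ of $(h-1)$-types $s_i$ and a common denominator $N$ of the $p_i$, attach $Np_i$ disjoint copies of each $g_i$ to a fresh root with label $a$. The result $g$ has $h$-type $(a,S)$ and satisfies $m^h(g)=\sum_ip_iz^{h-1}(g_i)$. Hence
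\begin{equation}\label{eq:Z}
Z_{(a,S)}=\Phi^h_a(\Mix_SZ)\qquad\text{for }S\neq\emptyset.
\end{equation}

\begin{lemma}\label{lem:mix}
Let $S,T$ be finite and non-empty, and let $X_r\subseteq\R^d$ be non-empty for $r\in S\cup T$.
\begin{enumerate}
\item The closure of $\Mix_SX$ is the closed convex hull of $\bigcup_{s\in S}X_s$.
\item If each $X_s$ with $s\in S$ lies in the closure of some $X_t$ with $t\in T$, then $\Mix_SX$ lies in the closure of $\Mix_TX$.
\item If all $X_r$ are subsets of $\Q^d$, and $\Mix_SX$ and $\Mix_TX$ have the same closure, then they intersect.
\end{enumerate}
\end{lemma}

The next lemma is our form of the perturbation argument of~\cite{SL}.

\begin{lemma}\label{lem:euclid}
If $s\preceq_1t$ in $\T_h$, with $h\le L$, then $Z_s$ lies in the closure of $Z_t$.
\end{lemma}

\begin{proof}
We use induction on $h$. If $h=0$ or $s=(a,\emptyset)$, then $s=t$. Otherwise, let $s=(a,S)$ and $t=(a,T)$. By the induction hypothesis and Lemma~\ref{lem:mix}.2, each point of $\Mix_SZ$ is a limit of points of $\Mix_TZ$. Now apply \eqref{eq:Z} and the continuity of $\Phi^h_a$.
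\end{proof}

\paragraph{Rational Coordinates.}
For vectors in $\R^d$, we write $v_n\Rightarrow v$ if $v$ and all $v_n$ lie in one finite-dimensional $\Q$-subspace of $\R^d$ and, with respect to a basis of it, the coordinates of $v_n$ converge to those of $v$. This does not depend on the subspace or the basis, and it implies $v_n\to v$. The converse fails, for example for rationals that converge to $\sqrt2$.

\begin{definition}
A family $(Y_s)_{s\in\T_h}$ with $\emptyset\neq Y_s\subseteq Z_s$ is \emph{$k$-coherent} if its union spans a finite-dimensional space over $\Q$ and, whenever $s\preceq_kt$ and $y\in Y_s$, there are $y_n\in Y_t$ with $y_n\Rightarrow y$.
\end{definition}

\begin{lemma}\label{lem:coherent}
If there is a $k$-coherent family $(Y_r)_{r\in\T_{L-1}}$, then all $s,t\in\T_L$ with $s\approx_kt$ collide.
\end{lemma}

\begin{proof}
We may assume that $s=(a,S)$ and $t=(a,T)$ with $S,T\neq\emptyset$, since otherwise $s=t$. Identify the $\Q$-span of the family with $\Q^N\subseteq\R^N$ by choosing a basis. This identification commutes with $\Mix$. By Lemma~\ref{lem:mix}.2, applied in both directions, $\Mix_SY$ and $\Mix_TY$ have the same closure in $\R^N$. By Lemma~\ref{lem:mix}.3, they have a common element $m$. Thus $\Phi^L_a(m)\in Z_s\cap Z_t$ by~\eqref{eq:Z}.
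\end{proof}

Let $X$ be a subset of a finite-dimensional $\Q$-subspace of $\R^d$. We call a map $\Phi$ \emph{tame on $X$} if $\Phi(X)$ spans a finite-dimensional space over $\Q$ and, for $v_n,v\in X$, $v_n\Rightarrow v$ implies $\Phi(v_n)\Rightarrow\Phi(v)$.

\begin{lemma}\label{lem:tame}
Polynomial maps with real coefficients are tame on every such $X$. If $f$ is piecewise polynomial, then $f$-networks are tame on every such $X$ that is bounded in $\R^d$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:collision}, Points 1 and 2]
By Lemma~\ref{lem:coherent}, it suffices to show that $(Z_s)_{s\in\T_h}$ is $1$-coherent for all $h<L$. For rational vectors, $\Rightarrow$ is ordinary convergence, so in Point~1 this is Lemma~\ref{lem:euclid}.

For Point~2, we use induction on $h$, the case $h=0$ being trivial. By the induction hypothesis, the vectors $m^h(g)$ form a bounded subset $X$ of a finite-dimensional $\Q$-space. By Lemma~\ref{lem:tame}, the finitely many maps $\Phi^h_a$ are tame on $X$. So the sets $Z_s$ with $s\in\T_h$ span a finite-dimensional space.

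Now let $(a,S)\preceq_1(a,T)$, where we may assume $S\neq\emptyset$, and let $m\in\Mix_SZ$. The induction hypothesis and Lemma~\ref{lem:mix}.2, applied in coordinates, give $m_n\in\Mix_TZ$ with $m_n\Rightarrow m$. Then $\Phi^h_a(m_n)\Rightarrow\Phi^h_a(m)$, which by \eqref{eq:Z} is what we need.
\end{proof}

\paragraph{Infinitely Many Pieces.}
For densely polynomial activation functions, the sets $Z_s$ may span a space of infinite dimension. Networks also need not preserve $\Rightarrow$: we have $1/n\Rightarrow0$, but not $f_*(1/n)\Rightarrow f_*(0)$. We therefore pass to a class of graphs on which the GNN uses only finitely many polynomials, and which is still rich enough to realize all types.

Let $\Phi$ be a map on a non-empty convex set $C\subseteq\R^d$. A \emph{patch} is a non-empty, relatively open subset of $C$ on which $\Phi$ agrees with a polynomial map. Note that $C$ may have empty interior in $\R^d$.

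\begin{lemma}\label{lem:patch}
If $f$ is densely polynomial and $\Phi$ is an $f$-network, then the union of all patches is dense in $C$. If moreover all pieces of $f$ are affine, then the patches on which $\Phi$ is affine already have a dense union.
\end{lemma}

\begin{proof}
Let $U$ be a non-empty intersection of $C$ with an open ball. We go through the neurons in order and shrink $U$, keeping it of this form, so that each neuron becomes polynomial on $U$. The argument $q$ of the current neuron is already polynomial on $U$. If $q$ is constant on $U$, then so is the neuron. Otherwise, $q(U)$ is an interval because $U$ is convex. Hence $q(v)\notin K(f)$ for some $v\in U$, and $f\circ q$ is polynomial on the intersection of $C$ with a small ball around $v$. If all pieces of $f$ are affine, then so are all polynomials obtained in this way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collision}, Point 3]
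For $s=(a,S)\in\T_h$ with $1\le h\le L$ and $S\neq\emptyset$, let $C_s$ be the closure of $\Mix_SZ$. This set is convex by Lemma~\ref{lem:mix}.1. By Lemmas~\ref{lem:euclid} and~\ref{lem:mix}.2,
\begin{equation}\label{eq:C}
s\approx_1t\quad\text{implies}\quad C_s=C_t.
\end{equation}
A \emph{chart} is a pair $(c,U)$, where $c$ is the $\approx_1$-class of such a type $s$ and $U$ is a patch of $\Phi^h_a$ on $C_s$. By \eqref{eq:C}, this does not depend on the choice of $s\in c$.

Let $\U$ be a set of charts. A pointed graph $g$ is \emph{$(\U,h)$-regular} if $h=0$, or $g$ has no successors, or both of the following hold:
\begin{itemize}
\item all successors of $g$ are $(\U,h-1)$-regular;
\item there is a $(c,U)\in\U$ such that the $h$-type of $g$ is in $c$ and $m^h(g)\in U$.
\end{itemize}
For $s\in\T_h$, let $Z^\U_s$ be the set of all $z^h(g)$ such that $g$ is $(\U,h)$-regular and has $h$-type $s$.

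\medskip\noindent
\textbf{Claim 1.} If $\U$ is the set of all charts, then $Z^\U_s$ is dense in $Z_s$, and in particular non-empty.

\smallskip\noindent
We use induction on $h$. If $h=0$ or $s=(a,\emptyset)$, the two sets are equal. Let $s=(a,S)$ with $S\ne\emptyset$. By the induction hypothesis and Lemma~\ref{lem:mix}.1, $\Mix_SZ^\U$ is dense in $C_s$. The union $O$ of all patches is open and dense in $C_s$ by Lemma~\ref{lem:patch}. So $O\cap\Mix_SZ^\U$ is dense in $C_s$. Each of its points is $m^h(g)$ for a $(\U,h)$-regular $g$ of type $s$. Since $\Phi^h_a$ is continuous and $Z_s\subseteq\Phi^h_a(C_s)$, the claim follows.

\medskip
For each $h\leq L$ and $s\in\T_h$, choose one regular pointed graph of type $s$ by Claim~1. These are finitely many finite graphs, so finitely many charts witness their regularity. From now on, let $\U$ be this finite set of charts, and put $Y_s=Z^\U_s$. All $Y_s$ are non-empty.

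\medskip\noindent
\textbf{Claim 2.} For each $h\le L$, the family $(Y_s)_{s\in\T_h}$ is $2$-coherent.

\smallskip\noindent
We use induction on $h$, the case $h=0$ being trivial. Let $V$ be the finite-dimensional $\Q$-span of the family for $h-1$. If $g$ is $(\U,h)$-regular, then $m^h(g)\in V$. Moreover, $z^h(g)$ is either one of the vectors $\Phi^h_a(0)$ or the image of $m^h(g)$ under one of finitely many polynomial maps, one for each chart. By Lemma~\ref{lem:tame}, the family for $h$ spans a finite-dimensional space.

Now let $s=(a,S)\preceq_2t=(a,T)$, where we may assume $S\neq\emptyset$. Let $g$ be $(\U,h)$-regular of type $s$, witnessed by the chart $(c,U)$, and let $p$ be a polynomial map that agrees with $\Phi^h_a$ on $U$. Then $m=m^h(g)$ lies in $U\cap\Mix_SY$. The induction hypothesis and Lemma~\ref{lem:mix}.2, applied in coordinates, give $m_n\in\Mix_TY$ with $m_n\Rightarrow m$. Realize $m_n$ as $m^h(g_n)$, where $g_n$ has type $t$ and all its successors are $(\U,h-1)$-regular.

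At this point we use that $s\preceq_2t$ includes $s\approx_1t$. It gives $t\in c$ and, by \eqref{eq:C}, $m_n\in C_t=C_s$. Since $U$ is open in $C_s$ and $m_n\to m$, we have $m_n\in U$ for all large $n$. For these $n$, the graph $g_n$ is $(\U,h)$-regular, witnessed by the same chart. Lemma~\ref{lem:tame} now yields
\[
z^h(g_n)=p(m_n)\Rightarrow p(m)=z^h(g).
\]
This proves Claim~2, and Point~3 follows by Lemma~\ref{lem:coherent}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In view of Section~\ref{sec:unres}, it remains to show $\Mean[f]\cap\MSO\subseteq\B_k$, with $k=1$ for piecewise polynomial $f$ and $k=2$ for densely polynomial $f$.

Take a GNN that defines a property in $\Mean[f]\cap\MSO$. By Theorem~\ref{thm:SL}, it is equivalent to an ML formula $\varphi$. Append arbitrary simple layers until the number $L$ of layers is at least the modal depth of $\varphi$. If $s\approx_kt$ in $\T_L$, then by Theorem~\ref{thm:collision} some pointed graphs of these types receive the same vectors in all layers, including the original last one. So $\varphi$ has the same truth value on $s$ and $t$, and Lemma~\ref{lem:types} applies.

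Finally, $K(f_*)$ has no accumulation point other than $0$. It does have one, by Point~1, Theorem~\ref{thm:example}, and Lemma~\ref{lem:strict}.
\end{proof}

The same argument applies to Point~1 of Theorem~\ref{thm:collision} if we append layers that are constantly $0$.

\begin{corollary}\label{cor:rational}
If a continuous Mean-GNN produces only rational feature vectors and defines a property in $\MSO$, then this property is in $\B_1$, whatever the classification function.
\end{corollary}

The translation of ML into continuous Mean-GNNs in~\cite{SL} takes its values in $\Q+\Q b$ for a single irrational number $b$. Corollary~\ref{cor:rational} shows that this one irrational number cannot be avoided.

\section{Conclusion}

We have determined which continuous activation functions allow simple Mean-GNNs to express AFML with threshold classification, and which allow them to express ML with unrestricted classification. The classification functions in Theorems~\ref{thm:example} and~\ref{thm:ML} inspect exact real numbers and are not meant for practical use. For ReLU they would bring no benefit: relative to MSO, Boolean combinations of thresholds already achieve the maximum.

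We have not determined the exact expressive power of each individual densely polynomial activation function. The following example shows that $\B_1$ and $\B_2$ are not the only possibilities, and it would be interesting to know which classes occur.

\begin{theorem}\label{thm:between}
Let $f_0(x)=f_*(\max(x,0))$. Then $\Mean[f_0]$ contains $\Diamond\Box P$, but not $\Diamond(\Diamond\Box P\wedge\Diamond\Box Q)$. Hence $\B_1\subsetneq\Mean[f_0]\cap\MSO\subsetneq\B_2$.
\end{theorem}

We also leave open whether the gap persists on undirected graphs and in the presence of global readout.

\begin{thebibliography}{99}

\bibitem{AGA} T.~Amir, S.~J. Gortler, I.~Avni, R.~Ravina, and N.~Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS 2023. arXiv:2306.06529.

\bibitem{BKM} P.~Barcel\'o, E.~V. Kostylev, M.~Monet, J.~P\'erez, J.~Reutter, and J.~P. Silva. The logical expressiveness of graph neural networks. ICLR 2020.

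\bibitem{BKR} C.~Bravo, A.~Kozachinskiy, and C.~Rojas. On dimensionality of feature vectors in MPNNs. ICML 2024. arXiv:2402.03966.

\bibitem{GV} J.~F. Groote and F.~Vaandrager. Structured operational semantics and bisimulation as a congruence. \emph{Information and Computation} 100(2):202--260, 1992.

\bibitem{HYL} W.~L. Hamilton, R.~Ying, and J.~Leskovec. Inductive representation learning on large graphs. NeurIPS 2017.

\bibitem{KB} S.~Khalife and A.~Basu. On the power of graph neural networks and the role of the activation function. arXiv:2307.04661, 2023.

\bibitem{KoL} D.~Kojelis and C.~Lutz. Constant-depth rational-weight GNNs and their connection to Schanuel's conjecture. arXiv:2610.16993, 2026.

\bibitem{KL} A.~Kuusisto and C.~Lutz. Where modal logic meets machine learning: Graph neural networks. arXiv:2612.02011, 2026.

\bibitem{Pin} A.~Pinkus. \emph{Ridge Functions}. Cambridge University Press, 2015.

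\bibitem{Roc} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{SL} M.~Sch\"onherr and C.~Lutz. Logical characterizations of GNNs with mean aggregation. AAAI 2026. Extended version on arXiv, first posted in July 2025.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:types}]
Let $\varphi\in\Sigma_k$ have modal depth at most $h$, and let $s\preceq_kt$ in $\T_h$. We claim that if $\varphi$ holds on $s$, then it holds on $t$. This follows by induction on $\varphi$, first for $k=1$ and then for $k=2$. For $k=1$, the base cases hold because $s$ and $t$ agree on the label and on the existence of successors. For $k=2$, they hold because $s\approx_1t$. The cases $\wedge$ and $\vee$ are immediate, and the case $\Diamond$ is the last condition in the definition of $\preceq_k$. Thus $\B_k$ formulas of depth at most $h$ are invariant under $\approx_k$ on $\T_h$.

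Conversely, we define formulas $\chi^k_s\in\Sigma_k$ that hold exactly on the types $t$ with $s\preceq_kt$. Given these, the $\approx_k$-class of $s\in\T_h$ is defined by the $\B_k$ formula
\[
\eta^k_s=\chi^k_s\wedge\bigwedge_{r\in\T_h,\ r\not\preceq_ks}\neg\chi^k_r,
\]
and a union of classes is defined by a disjunction. For $a\in\T_0$, let $\chi^k_a$ be the conjunction of literals that describes $a$. For $s=(a,S)\in\T_{h+1}$, put
\[
\chi^1_s=\begin{cases}\chi^1_a\wedge\Box\bot&\text{if }S=\emptyset,\\
\chi^1_a\wedge\bigwedge_{s'\in S}\Diamond\chi^1_{s'}&\text{otherwise,}\end{cases}
\qquad\quad
\chi^2_s=\eta^1_s\wedge\bigwedge_{s'\in S}\Diamond\chi^2_{s'}.
\]
These formulas restate the definitions of $\preceq_1$ and $\preceq_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:strict}]
Since $\Box P\equiv\neg\Diamond\neg P$, we have $\Diamond\Box P\in\Sigma_2$. Write $[g_1,\dots,g_n]$ for the tree that has an unlabeled root with successors $g_1,\dots,g_n$. Let $p$ and $o$ be leaves labeled $\{P\}$ and $\emptyset$, and put
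\[
\alpha=[p],\qquad\beta=[p,o],\qquad\gamma=[\beta],\qquad\delta=[\alpha,\beta].
\]
The following relations hold between the $h$-types of these trees, for every $h$. First, $\alpha\preceq_1\beta$, and thus $\gamma\approx_1\delta$. As $\Diamond\Box P$ holds in $\delta$ but not in $\gamma$, it is not in $\B_1$ by Lemma~\ref{lem:types}. Next, $\gamma\preceq_2\delta$, and thus $[\gamma,\delta]\approx_2[\delta]$. As $\Diamond\Box\Diamond\neg P$ holds in $[\gamma,\delta]$ but not in $[\delta]$, it is not in $\B_2$. Exchanging $p$ and $o$ gives the same for $\Diamond\Box\Diamond P$.
\end{proof}

\section{Proofs for Section~\ref{sec:threshold}}

Let $\Delta_rF(x)=F(x+r)-F(x)$. We use the following classical fact, due to Fr\'echet: if $F$ is continuous and $\Delta_r^nF(x)=0$ for all $x$ near $x_0$ and all small $r$, then near $x_0$, $F$ is a polynomial of degree less than $n$. To see this, convolve $F$ with smooth kernels of shrinking support. On a fixed neighborhood of $x_0$, the resulting functions satisfy the same identity, so their $n$-th derivatives vanish. Their uniform limit $F$ is then also a polynomial of degree less than $n$.

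\begin{proof}[Proof of Lemma~\ref{lem:gadgets}]
\emph{Point 1.} As $f$ is not affine, there are $a$ and $r>0$ with $f(a+r)+f(a-r)\neq2f(a)$. Put $H(u)=\pm(f(a+u)+f(a-u))$, with the sign chosen so that $H(-r)=H(r)>H(0)$. Let $u_0$ be the largest point of $[-r,r]$ at which $H$ attains its minimum on $[-r,r]$. It lies in $(-r,r)$. Define
\[
\rho(u)=H(u_0+\varepsilon u)+H(u_0-\varepsilon u)-2H(u_0),
\]
where $\varepsilon>0$ is so small that $u_0\pm\varepsilon u\in[-r,r]$ for all $u\in D$. Both $H(u_0+\varepsilon u)$ and $H(u_0-\varepsilon u)$ are at least $H(u_0)$. If $u\neq0$, then one of the two arguments exceeds $u_0$, and the corresponding value is strictly larger than $H(u_0)$.

\smallskip
\emph{Point 2.} We choose parameters $a,\lambda,\mu$ for
\[
\kappa(x,y)=f(a+\lambda x+\mu y)-f(a+\lambda x)-f(a+\mu y)+f(a).
\]
For every choice, $\kappa(x,y)=0$ if $x=0$ or $y=0$. Let $A$ be the set of points that have no neighborhood on which $f$ is affine. It is closed and non-empty.

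First suppose that $A$ has an isolated point $a$. For $u$ near $0$, $f(a+u)$ is then the sum of an affine function and $c|u|$, with $c\neq0$. Taking $\lambda=-\mu=\varepsilon$ with $\varepsilon>0$ small gives $\kappa(x,y)=-2c\varepsilon\min(x,y)$ for all non-negative $x,y\in D$, as required.

Now suppose that $A$ has no isolated point. For fixed $x,y>0$, the triples $(a,\lambda,\mu)$ with $\kappa(x,y)=0$ form a closed subset of the complete metric space $A\times\R^2$. We show that it has empty interior. By Baire's theorem, some triple then avoids these sets for all positive $x,y\in D$, which finishes the proof.

Assume that the interior is not empty. Then there are open intervals $I,J,J'$ with $A\cap I\ne\emptyset$ such that
\begin{equation}\label{eq:pexider}
f(a)=f(a+u)+f(a+v)-f(a+u+v)\qquad(a\in A\cap I,\ u\in J,\ v\in J').
\end{equation}
Fix $a_0\in A\cap I$. Comparing \eqref{eq:pexider} at $(a_0,u+r,v)$ and at $(a_0,u,v+r)$, for small $r$, yields $\Delta_rf(a_0+u)=\Delta_rf(a_0+v)$. The left side is thus locally independent of $u$, and the right side of $v$. By Fr\'echet's fact, $f$ is affine on $a_0+J$ and on $a_0+J'$. By \eqref{eq:pexider}, it is also affine on $a_0+J+J'$.

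Fix $u\in J$ and $v\in J'$. The right side of \eqref{eq:pexider} is then an affine function $F(a)$ on some open interval $I'\subseteq I$ around $a_0$, and $f=F$ on $A\cap I'$. Since $a_0$ is not isolated, there are $a_1<a_2<a_3$ in $A\cap I'$. On each component of $[a_1,a_3]\setminus A$, the function $f$ is affine, and it agrees with $F$ at both endpoints. So $f=F$ on $[a_1,a_3]$, which contradicts $a_2\in A$.
\end{proof}

\section{Proofs for Section~\ref{sec:unres}}

\begin{proof}[Proof of Lemma~\ref{lem:indep}]
Let $I\subseteq K(f)$ be an open interval. As $D$ is bounded, there is a non-empty open set $\Omega\subseteq\R^2$ such that $a+\lambda u\in I$ for all $(a,\lambda)\in\Omega$ and $u\in D$. Consider distinct $u_1,\dots,u_n\in D$ and non-zero rationals $c_1,\dots,c_n$, with $n\geq1$, and put
\[
F(a,\lambda)=\sum_{i=1}^nc_if(a+\lambda u_i).
\]
There are countably many such functions, and their zero sets are closed. By Baire's theorem, it suffices to show that none of them vanishes on a neighborhood of a point $(a_0,\lambda_0)\in\Omega$.

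Suppose that $F$ does. We remove all terms but the first by differencing, a standard device for ridge functions (see~\cite{Pin}). For $j\geq2$, translating $(a,\lambda)$ by $\frac r{u_1-u_j}(-u_j,1)$ leaves $a+\lambda u_j$ unchanged and increases $a+\lambda u_1$ by $r$. Applying the $n-1$ corresponding difference operators to $F$ gives $c_1\Delta_r^{n-1}f(x)=0$ for all $x$ near $a_0+\lambda_0u_1$ and all small $r$. So $f$ is a polynomial near $a_0+\lambda_0u_1\in I$, which contradicts $I\subseteq K(f)$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Let $X_S=\bigcup_{s\in S}X_s$. Clearly, $\Mix_SX$ is contained in the convex hull of $X_S$. Conversely, a convex combination of points of $X_S$ changes arbitrarily little if we add one point of each $X_s$ with a small weight and perturb all weights to positive rationals with sum $1$. This proves Point~1, and Point~2 follows from it.

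For Point~3, let $C$ be the common closure. The relative interior of $C$ is non-empty and is contained in the convex hull of $X_S$ \cite[Theorems~6.2 and~6.3]{Roc}. Since $\Mix_SX\subseteq\Q^d$ is dense in $C$, the relative interior contains a rational point $q$. We show that every such $q$ is in $\Mix_SX$. By symmetry, it is then also in $\Mix_TX$.

Take any $w\in\Mix_SX$. For small rational $\varepsilon>0$, the rational point $q'=(q-\varepsilon w)/(1-\varepsilon)$ is still in the relative interior of $C$. By Carath\'eodory's theorem, $q'$ is a convex combination, with positive coefficients, of affinely independent points of $X_S$. The coefficients are the unique solution of a rational linear system, and so they are rational. Hence $q=(1-\varepsilon)q'+\varepsilon w\in\Mix_SX$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tame}]
Let $e_1,\dots,e_N$ be a $\Q$-basis of a space that contains $X$, and let $p$ be a polynomial map. Expanding gives
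\[
p\Bigl(\sum_jq_je_j\Bigr)=\sum_\alpha q^\alpha c_\alpha\qquad(q\in\Q^N)
\]
with finitely many monomials $q^\alpha$ and real vectors $c_\alpha$. These values lie in the $\Q$-span of the $c_\alpha$, and their coordinates in a basis of that span are polynomials in $q$. So $p$ is tame on $X$.

Now let $f$ be piecewise polynomial, $\Phi$ an $f$-network, and $X$ bounded. On $X$, the arguments of all neurons stay in a bounded interval, which is covered by the closed domains of finitely many pieces of $f$. Choosing one of these pieces for each neuron gives finitely many polynomial maps $p_1,\dots,p_r$ such that $\Phi$ agrees with one of them at each point of $X$. Hence $\Phi(X)$ spans a finite-dimensional space.

Let $v_n\Rightarrow v$ in $X$. Split the sequence into finitely many subsequences such that on each of them $\Phi(v_n)=p_j(v_n)$ for a fixed $j$. If such a subsequence is infinite, then ordinary continuity of $\Phi$ and $p_j$ gives $\Phi(v)=p_j(v)$. Along it, we thus have $\Phi(v_n)=p_j(v_n)\Rightarrow p_j(v)=\Phi(v)$. Therefore $\Phi(v_n)\Rightarrow\Phi(v)$.
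\end{proof}

\section{Proof of Theorem~\ref{thm:between}}

\begin{proof}
For $\Diamond\Box P\equiv\Diamond\neg\Diamond\neg P$, the construction in the proof of Theorem~\ref{thm:example} needs no products. It can therefore be carried out with only non-negative arguments of $f_*$, on which $f_*=f_0$. So $\Diamond\Box P\in\Mean[f_0]$.

Now take any simple Mean-GNN with activation $f_0$, and append layers so that $L\geq3$. Let $g_P$ and $g_Q$ consist of an unlabeled root with a single leaf, labeled $\{P\}$ and $\{Q\}$ respectively. Let $\beta$ be the $(L-2)$-type of an unlabeled root that has both leaves. No graph of type $\beta$ satisfies $\Box P$ or $\Box Q$. By Lemma~\ref{lem:euclid}, the closed convex hull $C$ of $Z_\beta$ contains $z_P=z^{L-2}(g_P)$ and $z_Q=z^{L-2}(g_Q)$.

The function $f_0$ is densely polynomial, and all its pieces are affine. By Lemmas~\ref{lem:mix}.1 and~\ref{lem:patch}, some $m\in\Mix_{\{\beta\}}Z$ lies in a patch $U\subseteq C$ on which $\Phi^{L-1}_\emptyset$ is affine. For small rational $\varepsilon>0$, the four points
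\[
m_{ij}=m+i\varepsilon(z_P-m)+j\varepsilon(z_Q-m)\qquad(i,j\in\{0,1\})
\]
lie in $U$. Realize $m_{ij}$ as $m^{L-1}(g_{ij})$, where $g_{ij}$ has an unlabeled root whose successors are graphs of type $\beta$, copies of $g_P$ if $i=1$, and copies of $g_Q$ if $j=1$. Then $g_{ij}$ satisfies $\Diamond\Box P\wedge\Diamond\Box Q$ exactly if $i=j=1$. Since $m_{00}+m_{11}=m_{01}+m_{10}$ and $\Phi^{L-1}_\emptyset$ is affine on $U$,
\[
z^{L-1}(g_{00})+z^{L-1}(g_{11})=z^{L-1}(g_{01})+z^{L-1}(g_{10}).
\]
An unlabeled root with successors $g_{00},g_{11}$ therefore receives the same feature vectors as one with successors $g_{01},g_{10}$. Only the former satisfies $\Diamond(\Diamond\Box P\wedge\Diamond\Box Q)$. This formula is in $\Sigma_2$, so the strict inclusions follow from Theorem~\ref{thm:main} and Lemma~\ref{lem:strict}.
\end{proof}

\end{document}
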